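# Short Proofs for Communication, Memory, and Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can an interactive protocol that learns from a few bits per example be run using only approximate expectations? Steinhardt, Valiant, and Wager proved that it can, by estimating the conditional probability of each bit and controlling how the errors accumulate. We give a simulation that estimates no conditional probabilities. Each party's example is replaced by one uniform random number, and each bit is obtained by comparing that number with the answer to one query. The analysis is one induction and one union bound. It proves the equivalence between bounded communication and statistical queries in full, with half as many queries and twice the tolerance. We also give a short derivation of the companion theorem on memory-limited streaming, based on the median mechanism.

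## 1 Introduction

A learner whose data is spread over many machines may see only a few bits about each example. It can choose those bits adaptively, however, and return to an example after hearing about the others. Steinhardt et al. [2016], henceforth SVW, showed that with logarithmically many bits per example, such a learner has the same power as a statistical query algorithm, up to polynomial factors. Lower bounds for statistical queries therefore carry over to interactive protocols.

The difficulty in this theorem comes from the return visits. Once a party has spoken, its example is conditioned on what it said. The probability of its next bit is then a ratio, and additive estimates of a ratio are unreliable when the denominator is small. We show that this difficulty disappears if the simulator reuses its randomness whenever the protocol reuses an example.

### 1.1 Our Contributions

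Our main contribution is a new proof of the communication theorem of SVW (their Theorem 2). Informally:

**Theorem.** *Polynomially many parties, each broadcasting $O(\log n)$ bits about one example, can learn the same classes as polynomially many statistical queries of inverse-polynomial tolerance.*

The original simulation asks two queries per bit, then averages and clips the answers. Its analysis needs four ingredients: a lemma showing that the estimates do not drift, a chain rule for total variation, a perturbation bound for ratios, and a martingale for the reciprocals of the denominators. We replace them with two observations:

- **Exact answers give an exact simulation.** The protocol and the simulator reach each transcript on product sets of equal measure.
- **Inexact answers rarely matter.** A bit changes only if a party's random number is close to one of fewer than $2^b$ thresholds, where $b$ is the party's budget.

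We also treat the second main result of SVW (their Theorem 7).

**Theorem.** *For a finite class $\mathcal F$, a polynomial statistical query learner yields a streaming learner with polynomially many samples and $O(\log|\mathcal F|\log n)$ bits of memory.*

Here the main idea is borrowed from the literature on private query answering. It removes the need for threshold queries, binary search, and recursive restarts.

### 1.2 Related Work

The statistical query model is due to Kearns [1998]. Ben-David and Dichterman [1998] related it to protocols in which each party sends a single message, and Feldman et al. [2013, 2015] gave further simulations in that setting. For fully interactive protocols, the closest work and the only earlier proof we know is that of SVW, whose result is applied by Feldman and Ghazi [2017]. Related simulations in local privacy use rejection sampling [Kasiviswanathan et al., 2011, Joseph et al., 2019].

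The ingredients of our simulation are classical. Generating a string by locating a uniform number in nested intervals underlies arithmetic coding and the interval algorithm of Han and Hoshi [1997]. Uyematsu and Li [2003] analyze that algorithm under limited precision. The product structure of transcripts is the rectangle property of communication complexity [Kushilevitz and Nisan, 1997]. What we add is that one can run an interval algorithm for each party, and that every endpoint is a *single* statistical query, however the parties interleave. The converse direction is the standard argument, which SVW also use.

Our streaming algorithm is the median mechanism of Roth and Roughgarden [2010], in the noise-free form whose short description length was exploited by Dwork et al. [2015]. We combine it with SVW's idea of checking several future queries at once. Feldman [2017] gives another streaming reduction using multiplicative weights. There the number of updates depends on a KL radius of the class rather than on $\log|\mathcal F|$.

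### 1.3 Preliminaries

Let $\mathcal F$ be a class of distributions on $\mathcal X$, and let $\rho$ be any distance function. An algorithm *$(\varepsilon,\delta)$-learns* $\mathcal F$ if, for every $p\in\mathcal F$, its output $\hat p$ has $\rho(p,\hat p)>\varepsilon$ with probability at most $\delta$.

Write $p(\psi)=\mathbb E_{x\sim p}[\psi(x)]$. A *statistical query* $\mathrm{SQ}(\psi,\tau)$, with $\psi:\mathcal X\to[-1,1]$, returns any number within $\tau$ of $p(\psi)$. We call such a number *valid* for $p$. A learner must succeed against every oracle that gives valid answers.

Logarithms are to base 2, and inside $O(\cdot)$ they are read as being at least 1. The only outside result used to prove the theorems is Hoeffding's inequality [Hoeffding, 1963]: the average $\bar Y$ of $N$ i.i.d. variables in $[-1,1]$ satisfies

$$\mathbb P\big[\,|\bar Y-\mathbb E\bar Y|>t\,\big]\le 2e^{-Nt^2/2}. \tag{1}$$

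## 2 Multi-Party Communication

There are $m$ parties, holding independent examples $x_1,\dots,x_m\sim p$. In each round, a speaker chosen on the basis of the public history broadcasts one bit. No party speaks more than $b$ times, and the output is computed from the transcript. The choice of speakers, the bits, and the output may all be randomized. A protocol is *one-way* if the parties speak in order, each finishing before the next begins.

**Theorem 1** (SVW, Theorem 2).

1. *If $n$ parties with $C\log n$ bits each can $(\varepsilon,\delta)$-learn $\mathcal F$, then $\mathrm{poly}(n)$ statistical queries of tolerance $\delta/\mathrm{poly}(n)$ suffice to $(\varepsilon,2\delta)$-learn it.*
2. *If $n$ statistical queries of tolerance $1/n$ suffice to $(\varepsilon,\delta)$-learn $\mathcal F$, then a one-way protocol with $\mathrm{poly}(n,\log(1/\delta))$ parties, each holding one example and sending one bit, can $(\varepsilon,2\delta)$-learn it.*

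To see the idea behind the first part, consider one party sending two bits. Lay its possible messages along $[0,1)$ in lexicographic order, giving each a length equal to its probability:

```
|  00  |      01      |         10         |    11    |
0     0.1            0.4          ^       0.8         1
                                  u
```

A uniform point $u$ selects a message with the correct distribution. We find the first bit by comparing $u$ with $\mathbb P[00\text{ or }01]=0.4$. Since that bit is 1, we find the second by comparing the *same* $u$ with $\mathbb P[00,\ 01\text{ or }10]=0.8$.

Both thresholds are unconditional probabilities, so each is one statistical query. Small errors in the answers have no effect unless $u$ lies near one of the three cuts.

With several parties, the cuts for one party depend on what the others say. But once the other parties' random numbers are fixed, there are again at most $2^b-1$ cuts. This gives the following result, proved in Appendix A.1.

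**Proposition 2.** *If $m$ parties with $b$ bits each can $(\varepsilon,\delta)$-learn $\mathcal F$, then $bm$ statistical queries of tolerance $\tau=\delta/(2^bm)$ suffice to $(\varepsilon,2\delta)$-learn it.*

Proposition 3 of SVW requires $2bm$ queries of tolerance $\delta/(2^{b+1}m)$. Proposition 2 can therefore replace it wherever it is used, including in their lower bounds for parity.

**Statistical queries to one-way communication.** In the other direction, a query is answered by averaging one-bit unbiased estimates from fresh parties (Appendix A.2).

**Proposition 3.** *If $m$ statistical queries of tolerance $\tau$ suffice to $(\varepsilon,\delta)$-learn $\mathcal F$, then a one-way protocol with $m\lceil 2\ln(2m/\delta)/\tau^2\rceil$ parties, each sending one bit, can $(\varepsilon,2\delta)$-learn it.*

Theorem 1 follows. Proposition 2 gives $Cn\log n$ queries of tolerance $\delta/n^{C+1}$, and Proposition 3 gives $n\lceil2n^2\ln(2n/\delta)\rceil$ parties.

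## 3 Memory-Limited Streaming

A streaming learner keeps a $b$-bit state, updates it after each example, and computes its output from the final state. As in SVW, the computation within an update is unrestricted, and an $(\varepsilon,0)$ statistical query learner is taken to be deterministic. Assume $2\le|\mathcal F|<\infty$ and $\tau\le1$, and write $\ell=\log|\mathcal F|$.

**Theorem 4** (cf. SVW, Theorem 7). *Suppose that $m_0$ statistical queries of tolerance $\tau$ suffice to $(\varepsilon,0)$-learn $\mathcal F$. For every integer $k\ge1$ and every $\delta\ge2^{-|\mathcal F|}$, a streaming algorithm can $(\varepsilon,\delta)$-learn $\mathcal F$ using*

$$O\!\left(\frac{\lceil m_0/k\rceil\,\ell}{\tau^2}\log\frac{m_0\ell}{\delta}\right)\text{ samples}\quad\text{and}\quad O\big(\ell\log m_0+k\log(1/\tau)\big)\text{ bits}.$$

*For smaller $\delta$, the same holds with $O(\lceil k/\ell\rceil\log\log(1/\delta))$ additional bits.*

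The sample bound is that of SVW, and the memory bound drops their term $\ell\log\log(1/\tau)$.

The last sentence reflects a difference in accounting. SVW charge $O(\log(1/\tau))$ bits for a running average, however many examples it covers. Under that convention, our proof gives their bounds for every $\delta$. We instead count all the bits in the counters. Appendix B.3 shows that some dependence on $\delta$ is then unavoidable when the update rule has no external clock.

### Proof Sketch for Theorem 4

Keep a set $V$ of candidates for $p$. For each query $\psi$, propose the median of the values $q(\psi)$, $q\in V$, and check it against fresh examples.

If the proposal is accurate, use it as the answer. It need not be stored, because it can be recomputed. If it is inaccurate, we learn which side of the median $p$ lies on, and discard at least half of $V$. This happens at most $\ell$ times, and each time we record only a position and a side. Checking $r$ proposals on the same examples yields the following.

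**Proposition 5.** *Suppose that $m_0$ statistical queries of tolerance $\tau$ suffice to $(\varepsilon,0)$-learn $\mathcal F$. Let $1\le r\le m_0$ be an integer, let $\delta\in(0,1)$, and set*

$$N=\left\lceil 32\tau^{-2}\ln\big(2m_0(\ell+3)/\delta\big)\right\rceil.$$

*Then $\mathcal F$ can be $(\varepsilon,\delta)$-learned from at most $(\lceil m_0/r\rceil+\ell+1)N$ samples. The memory consists of $O(\ell\log m_0)$ bits and $r$ running averages, each occupying $O(\log(N/\tau))$ bits.*

Appendix B proves Proposition 5 and deduces Theorem 4.

## References

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56:277–298, 1998.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015. arXiv:1506.02629, Appendix B.

V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017. arXiv:1608.02198.

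V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. In *ITCS*, 2017. arXiv:1703.00066.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. In *STOC*, 2013.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

T.S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Transactions on Information Theory*, 43(2):599–611, 1997.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019. arXiv:1904.03564.

S.P. Kasiviswanathan, H.K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3):793–826, 2011.

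M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In *STOC*, 2010. arXiv:0911.1813.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016. Numbering follows ECCC Report TR15-126, Revision 1.

T. Uyematsu and Y. Li. Two algorithms for random number generation implemented by using arithmetic of limited precision. *IEICE Transactions on Fundamentals*, E86-A(10), 2003.

## A Proofs for Section 2

### A.1 Proof of Proposition 2

The protocol's coins, public and private, are independent of the examples. The simulator draws them itself, and we condition on their values. The protocol is then a binary tree with outputs at the leaves. Each internal node $v$ has a speaker $i$ and a set $A_v\subseteq\mathcal X$, and the speaker sends 0 exactly when $x_i\in A_v$.

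> **Algorithm 1. Simulation by thresholds**
>
> For each party $i$, draw an independent uniform $u_i\in[0,1)$, and set $L_i=\emptyset$ and $R_i=\mathcal X$. Start at the root. At a node $v$ with speaker $i$:
>
> 1. Let $M_v=L_i\cup(R_i\cap A_v)$.
> 2. Let $a=\frac12\big(1+\mathrm{SQ}(2\cdot\mathbb I_{M_v}-1,\tau)\big)$, so that $|a-p(M_v)|\le\tau/2$.
> 3. If $u_i<a$, follow edge 0 and set $R_i\leftarrow M_v$. Otherwise, follow edge 1 and set $L_i\leftarrow M_v$.
>
> At a leaf, return its output.

The algorithm makes at most $bm$ queries. Its sets depend only on the current node, and in Step 1 they satisfy $L_i\subseteq M_v\subseteq R_i$. Define the *exact run* to be the run with the same $u_1,\dots,u_m$ and with $a=p(M_v)$ at every node.

**The exact run has the law of the protocol.** For every node, with its associated sets $L_j$ and $R_j$:

- the protocol reaches it if and only if $x_j\in R_j\setminus L_j$ for all $j$;
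- the exact run reaches it if and only if $u_j\in[p(L_j),p(R_j))$ for all $j$.

Both statements hold at the root, and both pass from a node $v$ with speaker $i$ to its children. Indeed, the protocol splits $R_i\setminus L_i$ into $M_v\setminus L_i$ for bit 0 and $R_i\setminus M_v$ for bit 1, while the exact run splits $[p(L_i),p(R_i))$ at $p(M_v)$. By independence, the two processes reach each leaf with the same probability,

$$\prod_{j=1}^m\big(p(R_j)-p(L_j)\big).$$

**The actual run rarely leaves the exact run.** Suppose the runs first separate at a node $v$ with speaker $i$. Then $u_i$ lies between $a$ and $p(M_v)$, so

$$|u_i-p(M_v)|\le\tau/2. \tag{2}$$

Fix $i$ and all $u_j$ with $j\ne i$. At each node belonging to another party, the edge that the exact run would take is now determined. Delete the other edge and its subtree.

The remaining tree contains the exact run and does not depend on $u_i$. It branches only at nodes of party $i$, and at most $b$ times along any path. It therefore has at most $2^b-1$ nodes of party $i$, and (2) holds at each of them with probability at most $\tau$.

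A union bound over these nodes and over $i$ shows that, whichever valid answers the oracle gives, the runs separate with probability at most

$$m(2^b-1)\tau\le\delta.$$

Averaging over the coins, the exact run fails with probability at most $\delta$. Hence Algorithm 1 fails with probability at most $2\delta$. ∎

### A.2 Proof of Proposition 3

For each query $\psi$, use the next $N=\lceil2\ln(2m/\delta)/\tau^2\rceil$ parties. A party holding $x$ sends a random sign with mean $\psi(x)$, and the learner receives the average of the signs. Given the past, these signs are i.i.d. with mean $p(\psi)$. By (1), the answer is invalid with probability at most $\delta/m$.

Compare this protocol with the valid oracle that returns the same average when it is valid, and $p(\psi)$ otherwise. The two runs differ with probability at most $\delta$, and the learner fails against this oracle with probability at most $\delta$. ∎

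## B Proofs for Section 3

### B.1 Proof of Proposition 5

Let $\mathcal A$ be the query learner. For nonempty $V\subseteq\mathcal F$, let $\mu_V(\psi)$ be the lower median of the values $q(\psi)$, $q\in V$. At most half of these values lie strictly above it, and at most half strictly below.

> **Algorithm 2. Simulation by medians**
>
> Start with $V=\mathcal F$ and no accepted answers. Repeat the following round until the accepted answers lead $\mathcal A$ to an output.
>
> 1. Continue $\mathcal A$ from the accepted answers for $r$ more queries, or until it halts. Tentatively answer each query $\psi$ with $\mu_V(\psi)$.
> 2. Estimate all these queries by their averages over $N$ fresh examples, rounding each $\psi(x)$ to the nearest multiple of $\tau/2$.
> 3. Accept the tentative answers in order, as long as they are within $\tau/2$ of their estimates.
> 4. If the answer to some query $\psi$ is the first to fail this test, *reject* it and discard the later ones. Keep in $V$ only those $q$ for which $q(\psi)$ is strictly on the same side of $\mu_V(\psi)$ as the estimate. If $V$ becomes empty, stop with an arbitrary output.

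**Samples.** Each rejection at least halves $|V|$, so there are at most $\ell+1$ rejections. Every other round accepts $r$ answers or finishes the run. There are thus at most $\lceil m_0/r\rceil+\ell+1$ rounds, and at most $m_0(\ell+3)$ estimates in all.

**Correctness.** The queries of a round are fixed before its examples arrive, and rounding changes an average by at most $\tau/4$. By (1) with $t=\tau/4$ and a union bound, all estimates are within $\tau/2$ of their true values with probability at least $1-\delta$. On this event, every accepted answer is valid, and no rejection removes $p$ from $V$. So $\mathcal A$ finishes with a correct output.

**Memory.** Store the number of accepted answers, and the query position and side of each rejection. This takes $O(\ell\log m_0)$ bits. It determines $V$ and all the answers by replay: at each position, apply the rejections recorded there in order, then answer with the current median. Each running average needs an integer sum of magnitude $O(N/\tau)$ and a count up to $N$. ∎

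### B.2 Proof of Theorem 4

If a running average is charged $O(\log(1/\tau))$ bits, Proposition 5 with $r=\min(k,m_0)$ already gives the displayed bounds for every $\delta$. It remains to count the bits exactly.

We may assume $m_0\le|\mathcal F|$. To see this, consider the concepts consistent with the answers so far. If some answer to the next query is valid for all of them, supply it without consulting the oracle. Otherwise, the oracle's answer eliminates at least one of them.

Now take $r=\min(\lceil k/\ell\rceil,m_0)$. The number of rounds is at most $\ell m_0/k+\ell+2=O(\ell\lceil m_0/k\rceil)$, which gives the sample bound. Since $m_0\le|\mathcal F|$, we have

$$\log(N/\tau)=O\big(\log(1/\tau)+\ell+\log\log(1/\delta)\big).$$

Because $r\le k$ and $r\ell\le k+\ell$, the running averages together occupy

$$O\big(k\log(1/\tau)+\ell+r\log\log(1/\delta)\big)$$

bits. If $\delta\ge2^{-|\mathcal F|}$, the last term is at most $r\ell\le k+\ell$ and is absorbed by the others. ∎

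### B.3 The Dependence on $\delta$

This remark is not used in the proofs above. Consider deciding whether a coin has bias $1/4$ or $3/4$, which takes one query of constant tolerance. Without the last sentence of Theorem 4, its bounds for all $\delta$ would give a learner with $S=O(1)$ states and $m=O(\log(1/\delta))$ samples. We show this is impossible for a learner that starts in a fixed state and applies the same, possibly randomized, update rule at every step.

The two biases induce Markov chains whose transition probabilities agree within a factor of 3. Call a transition *likely* if it has probability at least $\eta=1/(6Sm)$ in both chains. Any other transition has probability below $3\eta$ in both. Hence, from any state, either chain uses only likely transitions for $m$ steps with probability at least $1/2$.

In the graph of likely transitions, a path of length $s<S$ leads from the initial state to a state $v$ in a closed strongly connected component. Walks of equal length from $v$ end in the same cyclic class of that component. Moreover, for some $t$ depending only on $S$, all states in a cyclic class have walks of length exactly $t$ to a common state.

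Suppose $m\ge S+t$. Follow the path to $v$, take any $m-s-t$ likely transitions, and then walk to the common state. Both chains finish in that state with probability at least $\eta^{S+t}/2$, so

$$\delta\ge\eta^{S+t}/4=m^{-O(1)}.$$

If instead $m<S+t$, the all-zero sample has probability at least $4^{-m}$ under both biases, so $\delta\ge4^{-(S+t)}/2$. Neither case allows $m=O(\log(1/\delta))$ as $\delta\to0$.
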